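\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\overline{B}}
\title{On convexification and global minorants\\ of paraconvex functions in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Hilbert space, paraconvex functions are supported by the concave quadratic functions of the class $\Phi_{lsc}$. We determine the Banach spaces in which each part of this statement survives. Every Lipschitz paraconvex function on the unit ball is supported by quadratic polynomials if and only if the space is isomorphic to a Hilbert space. Every such function can be convexified by adding a continuous convex function if and only if the space has an equivalent norm with modulus of convexity of power type~2. Every such function is supported by uniformly smooth concave functions if and only if the space is superreflexive. The second condition also characterizes the spaces on which all real-valued $C^{1,1}$ functions are differences of convex functions. As applications we obtain a converse to Asplund's theorem on squared distance functions, and we describe the convex regularizers which enforce the minimax equality.

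\medskip
\noindent\textbf{Mathematics Subject Classification (2020)} 26B25; 46B03; 46B20; 49J52; 49K35; 52A01
\end{abstract}

\section{Introduction}

This paper identifies the Banach spaces in which paraconvex functions can be studied by the methods of $\Phi$-convexity. Paraconvex functions, introduced by Rolewicz \cite{Rol}, satisfy the convexity inequality up to a quadratic error. They include the convex functions and the functions with Lipschitz derivative. In $\Phi$-convexity \cite{PR,Rub} one studies a nonconvex function through its minorants from a given class $\Phi$, which take the place of affine functions.

For a Hilbert space $X$, Syga \cite{Syg} works with the class
\begin{equation}\tag{$*$}\label{lsc}
\Phi_{lsc}=\{-a\|\cdot\|^2+v+c\ :\ a\ge0,\ v\in X^*,\ c\in\R\}.
\end{equation}
She shows that a proper lower semicontinuous paraconvex function is the supremum of its minorants from this class, and that it has a $\Phi_{lsc}$-subgradient at each interior point of its domain. She also treats $C^{1,1}$ and $C^2$ functions and applies the subgradients to minimax theorems. The results on paraconvex functions rest on the fact that $f+a\|\cdot\|^2$ is convex for large $a$.

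Paraconvexity makes sense in every Banach space, and there is no reason to keep the particular class \eqref{lsc} there. The real question is whether some other class can do its work. The functions in \eqref{lsc} have three useful features. They are quadratic, they are generated by one convex kernel, and they are smooth and concave. We keep one feature at a time and consider the following classes on the open unit ball $B$ of a Banach space $X$:
\begin{align*}
\Phi_{quad}&=\{\text{continuous polynomials of degree at most }2\},\\
\Phi_g&=\{-ag+v+c\ :\ a\ge0,\ v\in X^*,\ c\in\R\},\quad g\text{ continuous and convex on }B,\\
\Phi_{sm}&=\{\text{concave functions with uniformly continuous derivative on }B\}.
\end{align*}
Our main result says that each feature corresponds to a classical type of space.

\begin{theorem}\label{main}
Let $X$ be a real Banach space and let $\mathcal P$ be the set of Lipschitz paraconvex functions on $B$.
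\begin{itemize}
\item[(A)] Every $f\in\mathcal P$ is $\Phi_{quad}$-subdifferentiable on $B$ if and only if $X$ is isomorphic to a Hilbert space.
\item[(B)] Every $f\in\mathcal P$ is $\Phi_g$-subdifferentiable on $B$, for some $g$ depending on $f$, if and only if $X$ has an equivalent norm with modulus of convexity of power type $2$.
\item[(C)] Every $f\in\mathcal P$ is $\Phi_{sm}$-subdifferentiable on $B$ if and only if $X$ is superreflexive.
\end{itemize}
\end{theorem}

For $L_p[0,1]$ the three conditions are $p=2$, $1<p\le2$ and $1<p<\infty$. The sufficiency parts are easy and essentially known. The contribution of the paper is the three converses, each of which we prove in a stronger form. The difficulty is that on a general space $-\|\cdot\|^2$ is not paraconvex and there are no smooth bump functions, so the usual test functions are missing.

Part (B) belongs to the theory of d.c.\ functions (differences of convex functions). Duda, Vesel\'y and Zaj\'i\v cek \cite[Theorem 11]{DVZ} linked renormings of power type 2 to delta-convexity of all $C^{1,1}$ mappings with values in \emph{arbitrary Banach spaces}. For real-valued functions, Zelen\'y \cite{Zel} constructed a $C^{1,1}$ function on $\ell_p$, $2<p<\infty$, which is not d.c. Kalton, Konyagin and Vesel\'y \cite{KKV} studied the property
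\begin{center}
(Cdc)\quad every real-valued $C^{1,1}$ function on $X$ is d.c.,
\end{center}
and decided it for all $L_p$ spaces. They also showed that it cannot be tested on quadratic forms. To our knowledge no characterization of (Cdc) was known. We prove that it is equivalent to the renorming condition in (B). If that condition fails, then some function with bounded, uniformly continuous second derivative is not d.c.\ on any ball (Theorem \ref{generic}). We also construct, on every separable space, a single paraconvex function whose continuous convex convexifiers are exactly the $1$-strongly convex functions (Theorem \ref{extremal}).

For part (A) we show that every space not isomorphic to a Hilbert space carries a $C^{1,1}$ function with no quadratic minorant at all (Theorem \ref{quad}). Part (C) complements the work of Duda and Zaj\'i\v cek \cite{DZ}, who represent semiconvex functions on superreflexive spaces as suprema of smooth functions. In $c_0$, $\ell_1$ and all other spaces containing $\ell_1^n$ uniformly, we obtain a Lipschitz paraconvex function which is not a supremum of uniformly smooth functions, concave or not (Theorem \ref{smooth}). A related recent result of Wang \cite[Theorem 1.6]{Wang} characterizes smooth renormings of power type 2 by proximal subgradients of concave functions.

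The paper is organized as follows. Section 2 contains definitions, the sufficiency parts of Theorem \ref{main}, and two lemmas. Section 3 is devoted to convexification and proves (B). Section 4 deals with minorants and proves (A) and (C). In Section 5 we characterize the norms for which Moreau envelopes of quadratically minorized functions are d.c.\ (Theorem \ref{moreau}). The last section gives an application to the minimax equality (Theorem \ref{minimax}).

\section{Paraconvexity in Banach spaces -- the framework}

Throughout, $X\neq\{0\}$ is a real Banach space, $B(x,r)$ is an open ball, $B=B(0,1)$, and $\cB$ is the closed unit ball. Derivatives are Fr\'echet derivatives, and a function is $C^{1,1}$ if its derivative is Lipschitz. A function on an open convex set is \emph{d.c.} if it is a difference of two continuous convex functions. We write
\[
\Delta g(x,y)=g(x)+g(y)-2g\Big(\frac{x+y}2\Big).
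\]

\begin{definition}
Let $U\subset X$ be convex and $C\in\R$. A function $f:U\to\R$ is \emph{$C$-paraconvex} if
\begin{equation}\label{para}
f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+Ct(1-t)\|x-y\|^2
\end{equation}
for all $x,y\in U$ and $t\in[0,1]$. It is \emph{paraconvex} if this holds for some $C$. It is \emph{$c$-strongly convex}, where $c>0$, if this holds with $C=-c$.
\end{definition}

Since $t(1-t)$ is comparable to $\min\{t,1-t\}$, this is the class of paraconvex functions considered in \cite{Syg}. Condition \eqref{para} says that $t\mapsto f(x+te)+Ct^2$ is convex for every $x$ and every unit vector $e$. For fixed $C$ it is therefore a local condition, and it is preserved by finite-valued suprema and pointwise limits. Every $C^{1,1}$ function is paraconvex.

\begin{definition}
Let $\Phi$ be a class of real functions on $U$. A function $\varphi\in\Phi$ is a \emph{$\Phi$-subgradient} of $f$ at $\bar x$ if
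\[
f(x)-f(\bar x)\ge\varphi(x)-\varphi(\bar x)\qquad\forall\,x\in U.
\]
If the inequality holds near $\bar x$, we call $\varphi$ a \emph{local subgradient}. We say that $f$ is \emph{$\Phi$-subdifferentiable on $U$} if it has a $\Phi$-subgradient at each point of $U$.
\end{definition}

We call $X$ \emph{$2$-convexifiable} if it has an equivalent norm with modulus of convexity of power type 2, that is, $\delta(\eps)\ge c\eps^2$ for some $c>0$. A norm is \emph{$2$-smooth} if $\|z+h\|+\|z-h\|\le2+C\|h\|^2$ for some $C$, all unit vectors $z$ and all $h$. We use the following classical results.

\begin{itemize}
\item[(F1)] The square of a norm with modulus of convexity of power type 2 is strongly convex. If the norm is 2-smooth, then $-\|\cdot\|^2$ is paraconvex \cite{Xu}.
\item[(F2)] $X$ is isomorphic to a Hilbert space if and only if $\E\|\sum\eps_ix_i\|^2$ and $\sum\|x_i\|^2$ are comparable, uniformly over finite families in $X$; here the $\eps_i$ are independent random signs \cite{Kwa}. This is the case if $X$ is 2-convexifiable and its norm is 2-smooth \cite{FP}.
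\item[(F3)] A superreflexive space has an equivalent uniformly smooth norm \cite{Enf}. The square of such a norm has uniformly continuous derivative on bounded sets.
\item[(F4)] If $X$ is not superreflexive, then for every $n$ there are $x_1,\dots,x_n\in\cB$ and $u_1,\dots,u_n\in X^*$ of norm at most 2 such that $u_j(x_i)=1$ for $j\le i$ and $u_j(x_i)=0$ for $j>i$ \cite{Jam}.
\item[(F5)] $X$ \emph{contains $\ell_1^n$ uniformly} if for every $n$ there are $x_1,\dots,x_n\in\cB$ with $\|\sum a_ix_i\|\ge\frac12\sum|a_i|$ for all scalars $a_i$. This is equivalent to having no nontrivial type \cite{Pis}. Both this property and non-superreflexivity pass to closed subspaces of finite codimension.
\end{itemize}

Let $G$ be paraconvex on an open interval. Its distributional second derivative $G''$ is a measure with nonnegative singular part. We denote the density of its absolutely continuous part by $\ddot G$. At almost every point, $G$ has a second-order Taylor expansion with second derivative $\ddot G$. Hence $\ddot G_1=\ddot G_2$ almost everywhere on the set $\{G_1=G_2\}$. If the interval contains $[0,\ell]$, then
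\begin{equation}\label{green}
\Delta G(0,\ell)=\int_0^\ell\min\{t,\ell-t\}\,dG''(t).
\end{equation}

\begin{proposition}
The ``if'' parts of Theorem \ref{main} hold.
\end{proposition}

\begin{proof}
Let $f\in\mathcal P$ be $C$-paraconvex, $C>0$, and let $\bar x\in B$. For (B), let $g$ be the square of an equivalent norm of power type 2. By (F1), $f+ag$ is convex for large $a$. Being continuous, it has a classical subgradient at $\bar x$.

For (A) and (C), note that the one-sided directional derivative $d(h)$ of $f$ at $\bar x$ exists and satisfies $d(h)\le f(\bar x+h)-f(\bar x)+C\|h\|^2$. It is Lipschitz, and it is sublinear by \eqref{para}. The Hahn--Banach theorem gives $v\in X^*$ with $v\le d$ (compare \cite{Jou}). For any equivalent norm $N\ge\|\cdot\|$, the function $v-CN(\cdot-\bar x)^2$ is then a subgradient at $\bar x$. Take for $N$ a Hilbert norm in (A) and the norm from (F3) in (C).
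\end{proof}

The next lemma shows that the failure of our geometric conditions is visible on finite sets. The passage from a strongly convex function to a norm is known (see \cite{BGHV}); we include the short argument.

\begin{lemma}\label{finite}
Let $A>0$.
\begin{itemize}
\item[(a)] If $X$ is not $2$-convexifiable, there is a finite set $F$ of pairs of distinct points of $\cB$ such that no convex $g:\cB\to[0,A]$ satisfies $\Delta g(x,y)\ge\|x-y\|^2$ for all $(x,y)\in F$.
\item[(b)] If $X$ is not isomorphic to a Hilbert space, there are unit vectors $e_1,\dots,e_k$ such that no quadratic form $Q$ with $|Q|\le A\|\cdot\|^2$ satisfies $Q(e_i)\ge1$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
The two families of functions are compact for pointwise convergence. If (b) fails, compactness gives a quadratic form with $\|\cdot\|^2\le Q\le A\|\cdot\|^2$, and $\sqrt Q$ is an equivalent Hilbert norm.

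If (a) fails, compactness gives a convex $g:\cB\to[0,A]$ with $\Delta g(x,y)\ge\|x-y\|^2$ for all $x,y\in\cB$. The function $G(x)=\Delta g(x,-x)$ is even and convex, and
\[
4\|x\|^2\le G(x)\le2A\|x\|,\qquad \Delta G(x,y)\ge2\|x-y\|^2 .
\]
Thus $D=\{G\le1\}$ lies between $\frac1{2A}\cB$ and $\frac12\cB$, and it is the closed unit ball of an equivalent norm $N$. Let $x,y\in D$, $z=(x+y)/2$ and $s=\|x-y\|^2/(2A)\le1$. Then $G(z)\le1-2As$, so
\[
G((1+s)z)\le(1-s)G(z)+sG(2z)\le1 .
\]
Hence $N(z)\le1/(1+s)\le1-s/2$, and $N$ has modulus of convexity of power type~2.
\end{proof}

We also need the familiar logarithmic cutoff. It switches a quadratic form on or off at almost no cost in the second derivative.

\begin{lemma}\label{cutoff}
Let $u_1,\dots,u_k\in X^*$ and $\nu(x)=(\sum_i u_i(x)^2)^{1/2}$. Let $R$ be a quadratic form in $u_1(x),\dots,u_k(x)$, and let $\beta\in C^\infty(\R)$ have $\beta,\beta',\beta''$ bounded. For $0<\tau\le1$ and $s\in\R$ put $\chi(x)=\beta(\tau\log\nu(x)-s)$. Then, on the set $\{\nu>0\}$,
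\[
|\chi R|\le K\nu^2,\qquad\|(\chi R)'\|\le K\nu,\qquad\|(\chi R)''-\chi R''\|\le K\tau ,
\]
where $K$ depends only on $\beta$, the $u_i$, and a bound for the coefficients of $R$.
\end{lemma}

\begin{proof}
We have $\chi'=O(\tau/\nu)$, $\chi''=O(\tau/\nu^2)$, $R=O(\nu^2)$ and $R'=O(\nu)$. Apply the product rule.
\end{proof}

\section{Convexification}

Let $\mathcal C$ be the space of functions $\Psi(u_1(x),\dots,u_k(x))$, where $k$ is arbitrary, $u_i\in X^*$, and $\Psi\in C^\infty(\R^k)$ is bounded together with each of its derivatives. Let $\mathcal E$ be the Banach space of $C^2$ functions obtained as the closure of $\mathcal C$ in the norm
\[
\|f\|_{(2)}=\max_{j=0,1,2}\ \sup_{x\in X}\|f^{(j)}(x)\| .
\]
Each $f\in\mathcal E$ is Lipschitz and has bounded, uniformly continuous second derivative.

\subsection{Smooth functions which are nowhere d.c.}

We first produce negative curvature along any finite family of segments, with a bound that does not depend on the family. The device is a rapid oscillation of small amplitude, as in Nash's corrugations \cite{Nash}.

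\begin{lemma}\label{corr}
Let $P$ be a bounded projection of $X$ onto a finite-dimensional subspace $E$, and let $F$ be a finite set of pairs of distinct points of $E$. There is $\phi\in\mathcal C$ with $\|\phi\|_{(2)}\le2$ and the following property. If $(x,y)\in F$, $w\in\ker P$, $\ell=\|y-x\|$ and $e=(y-x)/\ell$, then
\[
\int_T\min\{t,\ell-t\}\,dt\ge\frac{\ell^2}{16},\qquad\text{where } T=\{t\in[0,\ell]:\phi''(w+x+te)[e,e]\le-\tfrac12\}.
\]
\end{lemma}

\begin{proof}
Let $L_1,\dots,L_m$ be the distinct lines through the pairs in $F$. They have finitely many intersection points. Let $K_j$ be the union of the segments $[x,y]\subset L_j$, $(x,y)\in F$, with small open balls around the intersection points removed. The sets $K_j$ are compact and pairwise disjoint. For $[x,y]\subset L_j$, the set $J=\{t\in[0,\ell]:x+te\in K_j\}$ is a finite union of intervals. We take the balls so small that, for each pair in $F$,
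\begin{equation}\label{J}
\int_J\min\{t,\ell-t\}\,dt>\frac{3\ell^2}{16}.
\end{equation}
This is possible because the integral over $[0,\ell]$ equals $\ell^2/4$.

Choose $\chi_j\in C_c^\infty(E)$ with values in $[0,1]$ and disjoint supports, such that $\chi_j=1$ near $K_j$. Choose $u_j\in X^*$ of norm one which norms the direction of $L_j$. For $\eta>0$ put
\[
\phi(z)=\eta^2\sum_j\chi_j(Pz)\sin\frac{u_j(z)}\eta .
\]
As $\eta\to0$ we have, uniformly on $X$, $\phi=O(\eta^2)$, $\phi'=O(\eta)$ and
\[
\phi''(z)=-\sum_j\chi_j(Pz)\sin\frac{u_j(z)}\eta\;u_j\otimes u_j+O(\eta).
\]
At most one term of the sum is nonzero, so $\|\phi\|_{(2)}\le2$ for small $\eta$.

For $t\in J$ we have $\phi''(w+x+te)[e,e]=-\sin(\theta\pm t/\eta)$, where $\theta=u_j(w+x)/\eta$. The sine is at least $1/2$ on one third of each period. So, as $\eta\to0$, the integral of $\min\{t,\ell-t\}$ over $T\cap J$ tends to one third of the integral in \eqref{J}, uniformly in $\theta$. Any small enough $\eta$ works.
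\end{proof}

\begin{theorem}\label{generic}
If $X$ is not $2$-convexifiable, then the functions which are d.c.\ on at least one ball form a set of first category in $\mathcal E$.
\end{theorem}

\begin{proof}
Let $\mathcal E_n$ be the set of $f\in\mathcal E$ for which there are $z\in n\cB$ and a convex $g:B(z,3/n)\to[0,n]$ such that $f+g$ is convex on $B(z,3/n)$. A function in $\mathcal E$ which is d.c.\ on a ball belongs to some $\mathcal E_n$. We show that $\mathcal E_n$ is nowhere dense.

Fix $f_0\in\mathcal C$ and $\lambda>0$. Let $q$ be a large positive multiple of the sum of the squares of the functionals on which $f_0$ depends, so that $q-f_0$ is convex. Put $M=\sup\{q(x):\|x\|\le n+3\}$. Take $F_0$ from Lemma \ref{finite}(a) with
\[
A=64n^2(n+M)/\lambda .
\]
Let $E$ be the span of the points occurring in $F_0$, let $P$ be a bounded projection onto $E$, and let $D\subset E$ be a finite $1/n$-net of $P(n\cB)$. Let $\phi$ be given by Lemma \ref{corr} for
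\[
F=\{(p+x/n,\;p+y/n)\ :\ p\in D,\ (x,y)\in F_0\}.
\]
We claim that no function $f=f_0+\lambda\phi+r$ with $\|r\|_{(2)}\le\lambda/4$ belongs to $\mathcal E_n$. These functions form a ball lying within distance $3\lambda$ of $f_0$, so the claim proves the theorem.

Suppose that such an $f$ belongs to $\mathcal E_n$, with corresponding $z$ and $g$. On $B(z,3/n)$ the function $G=g+q$ is convex with values in $[0,n+M]$, and
\[
G+\lambda\phi+r=(f+g)+(q-f_0)
\]
is convex too. Put $w=z-Pz$ and choose $p\in D$ with $\|p-Pz\|\le1/n$. Then $w+p+\frac1n\cB\subset B(z,3/n)$.

Let $(x,y)\in F_0$. Restrict $G$ to the segment from $w+p+x/n$ to $w+p+y/n$, parametrized by length. Its second derivative is a nonnegative measure. On the set $T$ of Lemma \ref{corr} this measure is at least $(\lambda/2-\lambda/4)\,dt$. By \eqref{green},
\[
\Delta G(w+p+x/n,\;w+p+y/n)\ge\frac{\lambda}{64n^2}\|x-y\|^2 .
\]
Hence the function $x\mapsto64n^2\lambda^{-1}G(w+p+x/n)$ contradicts the choice of $F_0$.
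\end{proof}

\begin{corollary}\label{cdc}
The following conditions are equivalent:
\begin{itemize}
\item[(i)] $X$ is $2$-convexifiable;
\item[(ii)] there is an equivalent norm $N$ such that, for each paraconvex $f$ on $X$, the function $f+aN^2$ is convex for some $a>0$;
\item[(iii)] every continuous paraconvex function on $X$ is d.c.;
\item[(iv)] $X$ has the property \textup{(Cdc)};
\item[(v)] every $f\in\mathcal E$ is d.c.\ on some ball.
\end{itemize}
\end{corollary}

\begin{proof}
(i)$\Rightarrow$(ii) is (F1), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(v) are immediate. The implication (v)$\Rightarrow$(i) follows from Theorem \ref{generic} and Baire's theorem.
\end{proof}

In particular, (Cdc) implies superreflexivity, and it passes to closed subspaces and to finite direct sums.

\begin{proof}[Proof of Theorem \ref{main}(B), necessity]
Let $f\in\mathcal E$, and suppose that $f$ is $\Phi_g$-subdifferentiable on $B$. Let $A_n$ be the set of points of $B$ at which $f+ng$ has a classical subgradient relative to $B$. Since $g$ has a classical subgradient at each point, the sets $A_n$ cover $B$. So some $A_n$ is dense in a ball $V\subset B$. The supremum of the continuous affine minorants of $f+ng$ on $B$ is convex and locally bounded above, hence continuous. It equals $f+ng$ on $A_n$, and therefore on $V$. Thus $f$ is d.c.\ on $V$, and Corollary \ref{cdc} applies.
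\end{proof}

\subsection{An extremal paraconvex function}

A $1$-strongly convex function convexifies all $1$-paraconvex functions. We now construct one $1$-paraconvex function for which nothing less will do. Let $\mathcal S$ be the set of $\phi\in\mathcal C$ such that $\sup\|\phi'\|<1$ and $\phi$ is $a$-paraconvex for some $a\in[0,1)$.

\begin{lemma}\label{scallop}
Let $\phi\in\mathcal S$, $x_0\in X$, $\|e\|=1$ and $\eps>0$. There is a maximum $\psi$ of finitely many members of $\mathcal S$ such that $\sup|\psi-\phi|\le\eps$ and $G(t)=\psi(x_0+te)$ satisfies $\ddot G\le-2+\eps$ almost everywhere on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\phi$ be $a$-paraconvex, and choose $b\in(a,1)$ with $2b>2-\eps/2$. Take $u\in X^*$ with $\|u\|=u(e)=1$. Let $\nu$ be the seminorm of Lemma \ref{cutoff} formed from $u$ and the functionals on which $\phi$ depends. Fix a smooth $\beta:\R\to[0,1]$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For $0<\tau<1$ put
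\[
\chi(h)=\beta\big(\tau\log(\nu(h)/\tau)\big),
\]
with $\chi=1$ where $\nu=0$. Thus $\chi(h)=0$ if $\nu(h)\ge\tau$. Let $\omega(t)=t^2/(1+t^2)$. For $z$ in the segment $I=[x_0,x_0+e]$ define $\phi_z\in\mathcal C$ by
\[
\phi_z(z+h)=\phi(z+h)-\chi(h)R_z(h)-\tau\omega(u(h)),\qquad R_z(h)=\tfrac12\phi''(z)[h,h]+b\,u(h)^2 .
\]
We have $\phi''(z+h)-\phi''(z)=O(\nu(h))$. By Lemma \ref{cutoff}, the function $\phi_z-\phi$ and its derivative are $O(\tau)$, and for unit vectors $k$,
\[
\phi_z''(z+h)[k,k]=(1-\chi(h))\,\phi''(z+h)[k,k]-2b\chi(h)u(k)^2+O(\tau).
\]
These estimates are uniform in $z$, $h$ and $k$, and the right side is at least $-2b-O(\tau)$. So we can fix $\tau$, and then $t_0>0$ with $\chi(te)=1$ for $|t|\le t_0$, such that for all $z\in I$ we have $\phi_z\in\mathcal S$, $\sup|\phi_z-\phi|\le\eps$, and
\begin{equation}\label{cap}
\phi_z''(z+te)[e,e]\le-2+\eps\qquad\text{for }|t|\le t_0 .
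\end{equation}

The numbers $R_z(e)$ are bounded and are at least $b-a>0$. Hence, for some $K$,
\[
\tau\omega(t)\le(\phi-\phi_z)(z+te)\le Kt^2\qquad\forall\,z\in I,\ t\in\R .
\]
Let $D\subset I$ be a finite $\delta$-net of $I$, where $K\delta^2<\tau\omega(t_0)$, and put $\psi=\max_{z\in D}\phi_z$. At a point $x\in I$ the maximum can be attained only for $z$ with $\|x-z\|<t_0$. The conclusion follows from \eqref{cap}.
\end{proof}

The category argument below is modelled on Zamfirescu's theorem \cite{Zam} that a typical convex surface has zero curvature almost everywhere.

\begin{theorem}\label{extremal}
Let $Z$ be a separable closed subspace of $X$. There is a bounded, $1$-Lipschitz, $1$-paraconvex function $f$ on $X$ with the following property. If $U$ is a relatively open convex subset of $Z$ and $g$ is continuous and paraconvex on $U$, then
\[
f+g\text{ is convex on }U\iff g\text{ is $1$-strongly convex on }U.
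\]
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the uniform closure of the set of finite maxima of members of $\mathcal S$. It is a complete metric space consisting of bounded, 1-Lipschitz, 1-paraconvex functions. The implication $\Leftarrow$ holds for each of them.

Fix $x_0$ and a unit vector $e$. For $f\in\mathcal M$, the function $G_f(t)=f(x_0+te)+t^2$ is convex. We have
\[
\Lambda(f):=\int_0^1\min\{\ddot G_f,1\}\,dt=\inf_\theta\Big(\int\theta\,dG_f''+\int_0^1(1-\theta)\,dt\Big),
\]
where $\theta$ runs over the functions in $C_c^\infty(0,1)$ with values in $[0,1]$. Indeed, the inequality $\le$ is clear. For the reverse inequality, remove from $\{\ddot G_f<1\}$ a null set carrying the singular part of $G_f''$, and approximate the indicator of the remaining set in $L^1((0,1),G_f''+dt)$.

Since $\int\theta\,dG_f''=\int\theta''G_f\,dt$ is continuous in $f$, the functional $\Lambda$ is upper semicontinuous. So each set $\{\Lambda<\eps\}$, $\eps>0$, is open. It is also dense, as we see by applying Lemma \ref{scallop} to each entry of a finite maximum. By Baire's theorem there is $f\in\mathcal M$ with $\Lambda(f)=0$ for all pairs $(x_0,e)$ in a countable dense subset of $Z\times\{e\in Z:\|e\|=1\}$.

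Now let $f+g$ be convex on $U$. For such a pair, put $H(t)=g(x_0+te)$ on the interval $\{t\in(0,1):x_0+te\in U\}$. Since $\ddot G_f=0$ almost everywhere, $\ddot H\ge2$ almost everywhere. The singular part of $H''$ is nonnegative, so $H(t)-t^2$ is convex. By density and the continuity of $g$, the same is true along every segment in $U$ of length less than 1. Hence $g$ is 1-strongly convex.
\end{proof}

\begin{corollary}\label{sum}
$X$ is isomorphic to a Hilbert space if and only if every Lipschitz paraconvex function on $X$ is, on some ball centred at $0$, the sum of a convex function and a $C^{1,1}$ function.
\end{corollary}

\begin{proof}
If $N$ is an equivalent Hilbert norm, write $f=(f+aN^2)-aN^2$. Conversely, by (F2) it is enough to show that each separable closed subspace $Z$ is isomorphic to a Hilbert space. Take $f$ from Theorem \ref{extremal}. By assumption, $f+g$ is convex near 0 for some $C^{1,1}$ function $g$. Then $g$ is strongly convex near 0 in $Z$, so $\Delta g(x,y)$ is comparable to $\|x-y\|^2$ there.

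We finish with a known argument (see \cite{BW}). For small $x_1,\dots,x_n\in Z$ and $S_k=\sum_{i\le k}\eps_ix_i$,
\[
\E\,\Delta g(S_n,-S_n)=2\big(\E g(S_n)-g(0)\big)=\sum_{k=1}^n\E\,\Delta g(S_{k-1}+x_k,S_{k-1}-x_k).
\]
So $\E\|S_n\|^2$ is comparable to $\sum\|x_k\|^2$. By homogeneity this holds for all finite families in $Z$, and (F2) applies.
\end{proof}

\section{Global minorants}

\subsection{Quadratic minorants}

The function constructed here is close to a different quadratic form at each scale, and every one of these forms recurs at arbitrarily small and arbitrarily large scales.

\begin{theorem}\label{quad}
If $X$ is not isomorphic to a Hilbert space, there is a $C^{1,1}$ function $f:X\to\R$ such that
\begin{itemize}
\item[(a)] no continuous polynomial of degree at most $2$ minorizes $f$ on $X$;
\item[(b)] no local subgradient of $f$ at $0$ is twice differentiable at $0$.
\end{itemize}
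In particular, the ``only if'' part of Theorem \ref{main}(A) holds.
\end{theorem}

\begin{proof}
Fix $m\ge1$ and take $e_1,\dots,e_k$ from Lemma \ref{finite}(b) with $A=4^m$. Choose $u_i\in X^*$ with $\|u_i\|=u_i(e_i)=1$, form $\nu$ from $u_1,\dots,u_k$, and extend the sequence $(u_i)$ to $i\in\mathbb Z$ with period $k$. Let $\beta:\R\to[0,1]$ be smooth and supported in $[-1/3,1/3]$, with $\beta(0)=1$. Put
\[
f_m(x)=-\sum_{j\in\mathbb Z}\beta(\tau\log\nu(x)-j)\,u_j(x)^2\quad\text{if }\nu(x)>0,
\]
and $f_m(x)=0$ otherwise.

Near a point with $\nu>0$, at most one term is nonzero. By Lemma \ref{cutoff} we can choose $\tau>0$ so that $\|f_m''\|\le3$ on $\{\nu>0\}$. The same lemma gives $f_m=O(\nu^2)$ and $f_m'=O(\nu)$. So $f_m$ is $C^1$ on $X$, with zero derivative on the subspace $\{\nu=0\}$. A line not contained in this subspace meets it at most once. Therefore $f_m'$ is 3-Lipschitz, and
\[
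f=\sum_{m\ge1}2^{-m}f_m
\]
is a $C^{1,1}$ function with $f(0)=0$.

Let $e_i$ be one of the vectors chosen for $m$. If $t>0$ and $\tau\log\nu(te_i)$ is an integer congruent to $i$ modulo $k$, then $f_m(\pm te_i)=-t^2$. All the summands of $f$ are nonpositive, so
\begin{equation}\label{rays}
f(\pm te_i)\le-2^{-m}t^2
\end{equation}
for a set of $t$ which accumulates both at 0 and at $\infty$.

Suppose that $c+v+Q\le f$ on $X$, where $v\in X^*$ and $Q$ is a continuous quadratic form. Average the two inequalities \eqref{rays}, divide by $t^2$ and let $t\to\infty$. This gives $Q(e_i)\le-2^{-m}$. If instead $v(x)+Q(x)+o(\|x\|^2)\le f(x)$ near 0, we reach the same conclusion by letting $t\to0$. In both cases the form $-2^mQ$ is at least 1 on all the vectors chosen for $m$. For large $m$ it also satisfies $|2^mQ|\le4^m\|\cdot\|^2$, a contradiction.
\end{proof}

\subsection{Smooth concave minorants}

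Suppose that $\varphi'$ is uniformly continuous on a ball $V$, with modulus of continuity $\omega$. Let $M_0,\dots,M_n$ be a martingale on a finite probability space, with values in $V$, with $M_0$ constant and with $\|M_k-M_{k-1}\|\le K/n$. Apply Taylor's formula to each step. The linear terms have mean zero, so
\begin{equation}\label{mart}
|\E\varphi(M_n)-\varphi(M_0)|\le K\omega(K/n).
\end{equation}
The right side tends to 0 as $n\to\infty$. We shall play this against the next lemma, which makes a paraconvex function negative on any uniformly exposed set.

\begin{lemma}\label{exposed}
Let $(x_w)\subset X$ and $(u_w)\subset X^*$ be bounded infinite families, and let $0<\delta\le1/4$. Assume that
\[
u_w(x_w)=1,\qquad u_w(x_{w'})\le1-4\delta\quad\text{for }w\ne w'.
\]
Then there are a Lipschitz paraconvex function $f$ on $X$ and positive numbers $r_m\to0$ such that $f(0)=0$ and $\sup_wf(r_mx_w)<0$ for each $m$.
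\end{lemma}

\begin{proof}
Let $\psi:\R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1-\delta]$ and to 1 on $[1,\infty)$. Put $s(x)=\sup_{w\ne w'}(u_w(x)+u_{w'}(x))$ and
\[
f_0(x)=\max\Big\{-\sup_w\psi(u_w(x)),\ \frac{s(x)-2+3\delta}{\delta}\Big\}.
\]
This function is Lipschitz, with some constant $L$. It vanishes on a ball $B(0,\rho)$. Since $s(x_w)\le2-4\delta$, we have $f_0(x_w)=-1$.

On the open set $\{s>2-3\delta\}$, the function $f_0$ equals the second entry of the maximum, which is convex. If $s(x)<2-2\delta$, then $u_w(x)\le s(x)/2<1-\delta$ for all $w$ with at most one exception. As $(u_w)$ is bounded, near such a point $f_0$ is the maximum of a convex function and a single function $-\psi\circ u_w$. The two cases cover $X$. Hence $f_0$ is $C$-paraconvex, with $C=\frac12\sup|\psi''|\sup_w\|u_w\|^2$.

Let $R=\sup_w\|x_w\|$ and choose $\theta\in(0,1)$ with $\theta R<\rho$ and $\theta LR\le1/2$. Put $r_m=\theta^m$ and
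\[
f(x)=\sum_{j\ge1}2^{-j}r_j^2f_0(x/r_j).
\]
Then $f$ is Lipschitz and $C$-paraconvex, and $f(0)=0$. At $x=r_mx_w$ the terms with $j<m$ vanish, and the term with $j=m$ equals $-2^{-m}r_m^2$. The remaining terms add up to at most $\sum_{j>m}2^{-j}r_jr_mLR\le2^{-m-1}r_m^2$.
\end{proof}

The following standard selection lets us use infinitely many finite configurations at once.

\begin{lemma}\label{select}
Let $(a^n_{ij})$, $n\ge1$, be finite matrices. Assume that for every $n$ and every closed subspace $Y\subset X$ of finite codimension there are $x_i\in Y\cap\cB$ and $u_j\in Y^*$ with $\|u_j\|\le2$ and $u_j(x_i)=a_{ij}^n$. Then there are $x_i^n\in\cB$ and $u_j^n\in X^*$ with $\|u_j^n\|\le6$ such that
\[
u_j^n(x_i^n)=a^n_{ij},\qquad u_j^n(x_i^{n'})=0\quad\text{for }n\ne n'.
\]
\end{lemma}

\begin{proof}
We use induction on $n$. Let $E$ be the span of the vectors already chosen. Take finitely many $v_l\in X^*$ of norm one with $\max_l|v_l(x)|\ge\|x\|/2$ on $E$. Let $Y$ be the common kernel of the $v_l$ and of the functionals already chosen. For $x\in E$ and $y\in Y$ we have $\|x\|\le2\|x+y\|$, and so $\|y\|\le3\|x+y\|$. Choose the next system in $Y$, extend its functionals by zero on $E$, and apply the Hahn--Banach theorem.
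\end{proof}

\begin{theorem}\label{smooth}
If $X$ is not superreflexive, there is a Lipschitz paraconvex function $f$ on $X$ such that, for every ball $V$ centred at $0$,
\[
f(0)>\sup\{\varphi(0)\ :\ \varphi\le f\text{ on }V,\ \varphi\text{ is concave},\ \varphi'\text{ is uniformly continuous on }V\}.
\]
In particular, the ``only if'' part of Theorem \ref{main}(C) holds. If $X$ contains $\ell_1^n$ uniformly, then $f$ can be chosen so that the inequality holds without the requirement that $\varphi$ be concave.
\end{theorem}

\begin{proof}
\emph{Step 1. A martingale with small steps.} Take a system from (F4) of length $2^n$, and put $x_0=0$. Label its functionals by the words $\eps\in\{-1,1\}^n$ in lexicographic order. Let $\sigma$ be a word of length $k-1<n$. The words beginning with $(\sigma,-1)$ and with $(\sigma,1)$ occupy adjacent intervals $(a,b]$ and $(b,c]$ of indices. The vector $y_\sigma=x_a-2x_b+x_c$ has norm at most 4, and
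\[
u_\eps(y_\sigma)=\begin{cases}\eps_k&\text{if $\eps$ begins with $\sigma$},\\0&\text{otherwise.}\end{cases}
\]
Put
\[
M(\eps)=\frac1n\sum_{k=1}^n\eps_k\,y_{\eps_1\dots\eps_{k-1}} .
\]
For uniformly distributed $\eps$, the partial sums form a martingale in $4\cB$ which starts at 0 and has steps of norm at most $4/n$. Moreover,
\begin{equation}\label{prefix}
u_\eps(M(\eps))=1,\qquad u_\eps(M(\eps'))=\frac{p-1}n\quad\text{for }\eps\ne\eps',
\end{equation}
where $p$ is the length of the longest common prefix of $\eps$ and $\eps'$.

\emph{Step 2. Reading each word in both directions.} By Lemma \ref{select}, choose for every $n$ two such systems, giving $(M^n,u^n)$ and $(\widetilde M^n,\tilde u^n)$, so that the functionals of each system vanish on the vectors of all the others. Let $\eps^*$ be the word $\eps$ written backwards, and put
\[
x_{n,\eps}=\tfrac12\big(M^n(\eps)+\widetilde M^n(\eps^*)\big),\qquad u_{n,\eps}=u^n_\eps+\tilde u^n_{\eps^*}.
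\]
Then $u_{n,\eps}(x_{n,\eps})=1$. The longest common prefix and the longest common suffix of two distinct words have total length less than $n$. By \eqref{prefix}, all the other values $u_{n,\eps}(x_{n',\eps'})$ are at most $1/2$. Let $f$ be given by Lemma \ref{exposed} with $\delta=1/8$.

Given $V$, fix $r=r_m$ with $4r\cB\subset V$, and put $-\kappa=\sup_{n,\eps}f(rx_{n,\eps})<0$. For every $\varphi$ as in the statement,
\[
-\kappa\ge\varphi(rx_{n,\eps})\ge\tfrac12\varphi(rM^n(\eps))+\tfrac12\varphi(r\widetilde M^n(\eps^*)).
\]
Average over $\eps$ and let $n\to\infty$. Both $\eps$ and $\eps^*$ are uniformly distributed, so \eqref{mart} gives $\varphi(0)\le-\kappa$. This proves the first assertion.

\emph{Step 3. Spaces containing $\ell_1^n$ uniformly.} By (F5) and Lemma \ref{select} there are $x_1^n,\dots,x_n^n\in\cB$ and uniformly bounded functionals $u^n_\eps$, $\eps\in\{-1,1\}^n$, such that $u^n_\eps(x_i^n)=\eps_i$ and $u^n_\eps(x_i^{n'})=0$ for $n'\ne n$. We now put $M^n(\eps)=\frac1n\sum_i\eps_ix_i^n$.

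For large even $n$ there is a subgroup $\Gamma_n\subset\{-1,1\}^n$ such that distinct words of $\Gamma_n$ differ in at least $n/10$ places and
\begin{equation}\label{dual}
\E_{\gamma\in\Gamma_n}\prod_{i\in T}\gamma_i=0\qquad\text{whenever }0<|T|<n/10 .
\end{equation}
This is the Gilbert--Varshamov argument. A fixed nonzero vector of $\mathbb F_2^n$ belongs to a random subspace of dimension $n/2$, or to its annihilator, with probability at most $2^{1-n/2}$. On the other hand, at most $2^{0.47n}$ vectors have fewer than $n/10$ nonzero entries.

For distinct $\gamma,\gamma'\in\Gamma_n$ we have $u^n_\gamma(M^n(\gamma'))\le4/5$. Apply Lemma \ref{exposed}, with $\delta=1/20$, to all the points $M^n(\gamma)$, $\gamma\in\Gamma_n$. Let $K=2^{11}$. Given $V$, fix $r=r_m$ with $Kr\cB\subset V$, and put $-\kappa=\sup_{n,\gamma}f(rM^n(\gamma))<0$. Let $\varphi\le f$ on $V$ have uniformly continuous derivative there. In particular, $\varphi$ is bounded on $V$.

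Choose $\gamma\in\Gamma_n$ uniformly, and then choose independent signs $\eps_i$ with means $\gamma_i/K$. Given $\gamma$, the vector $KM^n(\eps)$ is the last term of a martingale in $K\cB$ which starts at $M^n(\gamma)$ and has steps $(K\eps_i-\gamma_i)x_i^n/n$. By \eqref{mart},
\[
\E\varphi(rKM^n(\eps))\le-\kappa+o(1).
\]
The density of $\eps$ with respect to the uniform distribution is $\E_\gamma\prod_i(1+\eps_i\gamma_i/K)$. By \eqref{dual} it differs from 1 by at most $2^nK^{-n/10}=2^{-n/10}$. So the last inequality remains true for uniformly distributed $\eps$. In that case \eqref{mart} shows that its left side tends to $\varphi(0)$. Hence $\varphi(0)\le-\kappa$.
\end{proof}

\begin{remark}
We do not know whether concavity can also be omitted for non-superreflexive spaces of nontrivial type.
\end{remark}

\section{Moreau envelopes}

Let $f:X\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, with $f\ge-a\|\cdot\|^2-c$ for some $a,c\ge0$. Its Moreau envelopes are
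\[
f_\lambda(x)=\inf_{y\in X}\{f(y)+\lambda\|x-y\|^2\},\qquad\lambda>a .
\]
They are bounded on bounded sets. The squared distance $d_S^2$ to a nonempty closed set $S$ is an example. In a Hilbert space $\lambda\|\cdot\|^2-f_\lambda$ is convex, an observation which goes back to Asplund \cite{Asp}. Borwein and Giladi \cite[Proposition 2.2]{BG} showed that the usual \emph{proof} of delta-convexity of distance functions requires Lipschitz smoothness and 2-convexifiability. For squared distance functions we show that the \emph{conclusion} requires them as well.

\begin{theorem}\label{moreau}
The following conditions are equivalent:
\begin{itemize}
\item[(i)] all Moreau envelopes as above are d.c.\ on $X$;
\item[(ii)] for every nonempty compact $S\subset X$, the function $d_S^2$ is d.c.\ on some ball centred at $0$;
\item[(iii)] the given norm is $2$-smooth and $X$ is isomorphic to a Hilbert space.
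\end{itemize}
\end{theorem}

\begin{proof}
Assume (iii). By (F1), $-f_\lambda$ is a supremum of $C$-paraconvex functions with a common $C$. It becomes convex after we add a multiple of the square of a Hilbert norm, and the sum is continuous because it is locally bounded. This gives (i), and (i) clearly implies (ii).

Assume (ii). We first show that there is $A>0$ such that
\begin{equation}\label{uniform}
\begin{gathered}
\text{for every nonempty finite }S\subset\cB\text{ there is a convex }g:3\cB\to[0,A]\\
\text{such that }g-d_S^2\text{ is convex on }3\cB .
\end{gathered}
\end{equation}
Otherwise put $r_n=10^{-n}$, and choose a set $S_n$ for which $A=r_n^{-2}$ does not work. Fix a unit vector $e$ and put $w_n=20r_ne$. The set $S=\{0\}\cup\bigcup_n(w_n+r_nS_n)$ is compact. A point of $w_n+3r_n\cB$ is within $4r_n$ of the $n$th piece of $S$, and it is more than $14r_n$ away from the rest of $S$. Hence
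\[
d_S(w_n+r_nx)=r_nd_{S_n}(x)\qquad\text{for }\|x\|\le3 .
\]
By (ii), near 0 there is a convex $g$ with values in $[0,1]$ such that $g-d_S^2$ is convex. For large $n$, the function $r_n^{-2}g(w_n+r_n\,\cdot)$ contradicts the choice of $S_n$.

\emph{The space is $2$-convexifiable.} If not, take $F$ from Lemma \ref{finite}(a) for the constant $4A$. Define the lines $L_j$ and the sets $K_j$ and $J$ as in the proof of Lemma \ref{corr}. Each $K_j$ is at positive distance from the segments lying on the other lines. So, if $S$ is a sufficiently fine finite net in the union of all the segments, the points of $S$ nearest to a point of $K_j$ lie on $L_j$. For $t\in J$, the function $d_S^2(x+te)$ is then a minimum of finitely many functions $(t-t_i)^2$, and its second derivative is 2 almost everywhere. If $g$ is given by \eqref{uniform}, then \eqref{green} and \eqref{J} yield $\Delta g(x,y)\ge\frac38\|x-y\|^2$ for all $(x,y)\in F$. Thus $4g$ contradicts the choice of $F$.

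\emph{The norm is $2$-smooth.} Let $x,y$ be unit vectors such that $h=y-x$ satisfies $0<\|h\|\le1$. Put
\[
n=\lfloor1/\|h\|\rfloor,\qquad S=\{0,h,\dots,nh\},\qquad\delta=1-\|(x+y)/2\|^2 .
\]
The convex function $s\mapsto\|x+sh\|$ is at most 1 on $[0,1]$ and at least 1 outside $(0,1)$. Hence
\[
d_S(x+(j+s)h)=\|x+sh\|\qquad\text{for }j=0,\dots,n-1,\ 0\le s\le1 .
\]
Take $g$ from \eqref{uniform}; it is $A$-Lipschitz on $2\cB$. The increments
\[
D_i=g(x+(i+1)h/2)-g(x+ih/2),\qquad0\le i<2n,
\]
are nondecreasing, and $|D_i|\le A\|h\|/2$. The convexity of $g-d_S^2$ gives $D_{2j+1}-D_{2j}\ge2\delta$. So $2n\delta\le A\|h\|$, and therefore $\delta\le A\|h\|^2$. On $[x,y]$ the function $1-\|\cdot\|$ is concave and nonnegative, so it is at most twice its value at the midpoint. We obtain
\begin{equation}\label{chord}
1-\|p\|\le2A\|x-y\|^2\qquad\forall\,p\in[x,y],
\end{equation}
which holds trivially for $x=y$ too.

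Now let $\|z\|=1$, $\|k\|\le1/4$ and $\sigma=\|z+k\|+\|z-k\|\le5/2$. The unit vectors $x=(z+k)/\|z+k\|$ and $y=(z-k)/\|z-k\|$ satisfy $\|x-y\|\le4\|k\|$, and $2z/\sigma\in[x,y]$. By \eqref{chord}, $\sigma-2\le80A\|k\|^2$. For $\|k\|>1/4$ the triangle inequality gives $\sigma-2\le8\|k\|^2$. So the norm is 2-smooth, and (iii) follows from (F2).
\end{proof}

\begin{example}
The theorem has content already in the plane. If $\R^2$ carries the $\ell_p$ norm with $1<p<2$, then the squared distance to some compact set is not d.c., although this norm is uniformly convex and uniformly smooth.
\end{example}

\section{Minimax theorem}

A duality gap in a paraconvex--concave problem can be closed by adding a strongly convex term. One might hope that a weaker convex term suffices if it is adapted to the objective function. Theorem \ref{extremal} shows that, in every separable space, there is an objective for which this is impossible.

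\begin{theorem}\label{minimax}
Let $X$ be separable, let $f$ be the function of Theorem \ref{extremal} with $Z=X$, and let $g:B\to\R$ be continuous and convex. Consider the equality
\begin{equation}\label{mm}
\sup_{y\in Y}\inf_{x\in B}\{a(x,y)+g(x)\}=\inf_{x\in B}\sup_{y\in Y}\{a(x,y)+g(x)\}.
\end{equation}
The following conditions are equivalent:
\begin{itemize}
\item[(i)] $g$ is $1$-strongly convex;
\item[(ii)] \eqref{mm} holds whenever $Y$ is a nonempty compact convex subset of a Hausdorff topological vector space and $a:B\times Y\to\R$ is $1$-paraconvex in $x$ and concave and upper semicontinuous in $y$;
\item[(iii)] \eqref{mm} holds for $a(x,y)=f(x)+y(x-z)$ and $Y=\{y\in X^*:\|y\|\le n\}$, for all $z\in B$ and $n\in\mathbb N$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (i), the function $a+g$ is convex in $x$. It is also concave and upper semicontinuous on the compact set $Y$, so Ky Fan's minimax theorem \cite{Fan} gives (ii). Condition (iii) is a special case of (ii), with the weak$^*$ topology on $Y$.

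Assume (iii) and put $F=f+g$. The right side of \eqref{mm} is
\[
F_n(z)=\inf_{x\in B}\{F(x)+n\|x-z\|\},
\]
while the left side is a supremum of affine functions of $z$. So $F_n$ is convex on $B$. Since $F$ is continuous and bounded below, $F_n\to F$ pointwise. Hence $f+g$ is convex, and Theorem \ref{extremal} gives (i).
\end{proof}

\begin{example}
Let $X=\ell_p^n$ with $2\le p\le\infty$. The least oscillation on $B$ of a function $g$ satisfying (iii) is exactly $n^{1-2/p}$. Indeed, applying strong convexity one coordinate at a time gives
\[
\E g(rn^{-1/p}\eps)-g(0)\ge r^2n^{1-2/p}
\]
for $0<r<1$ and uniformly distributed $\eps\in\{-1,1\}^n$. The bound is attained by $g(x)=\sum_ix_i^2$.
\end{example}

\end{document}
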